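# STRONG CONVERGENCE OF VARIABLE TIME-STEP RUNGE–KUTTA METHODS FOR EVOLUTION EQUATIONS GOVERNED BY A MONOTONE OR PSEUDOMONOTONE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent Runge–Kutta methods with nodes in $[0,1]$ are applied on arbitrary time grids to a first-order evolution equation in a Gelfand triple $V\subseteq H\subseteq V^*$. The operator is coercive, obeys a growth condition, and is continuous at almost all times. No additional regularity of the solution is assumed.

For a monotone operator, every algebraically stable method with positive weights is shown to converge to the weak solution, strongly in $H$ and uniformly in time. If the method is also diagonally stable, as are the $\vartheta$-scheme with $\vartheta\ge1/2$ and the Gauss methods, this remains true along subsequences for operators that are pseudomonotone up to a shift. Neither a compact embedding nor a bound on the step size ratios is needed.

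For irreducible methods with distinct nodes, algebraic stability is also necessary for convergence on all monotone problems. If nodes may coincide and no weight vanishes, the exact condition is a weaker matrix inequality. It is satisfied by some methods that are not algebraically stable.

**Keywords:** Evolution equation, monotone operator, pseudomonotone operator, $\vartheta$-scheme, Runge–Kutta method, algebraic stability, non-uniform grid, convergence.

*2020 Mathematics Subject Classification.* 65M12, 65J08, 65L06, 47J35, 47H05.

## 1. Introduction

Weak solutions of nonlinear parabolic problems often lack the smoothness on which error estimates rest. It is therefore natural to ask which time stepping methods converge under no other assumptions than those of the existence theory.

We study this question for

$$u'+Au=f\quad\text{in }(0,T),\qquad u(0)=u_0, \tag{1.1}$$

where $(Au)(t)=A(t)u(t)$ with operators $A(t):V\to V^*$ on a Gelfand triple $V\subseteq H\subseteq V^*$. The time grid

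$$\mathbb I:\ 0=t_0<t_1<\dots<t_N=T,\qquad \tau_n:=t_n-t_{n-1},\qquad \tau_{\max}:=\max_n\tau_n,$$

is arbitrary. An $s$-stage Runge–Kutta method is given by $\mathbf a=(a_{ij})\in\mathbb R^{s\times s}$ and $b\in\mathbb R^s$. We assume throughout that

$$\sum_i b_i=1,\qquad c_i:=\sum_j a_{ij}\in[0,1].$$

Let $t_{n,i}:=t_{n-1}+c_i\tau_n$, and let $f^n$ be the mean value of $f$ over $(t_{n-1},t_n)$. Given $u^0\in H$, we look for $U_i^n\in V$ and $u^n\in H$ such that, in $V^*$,

$$U_i^n=u^{n-1}+\tau_n\sum_j a_{ij}K_j^n,\qquad u^n=u^{n-1}+\tau_n\sum_j b_jK_j^n,\qquad K_j^n:=f^n-A(t_{n,j})U_j^n. \tag{1.2}$$

The case $s=1$, $a_{11}=\vartheta$ is the $\vartheta$-scheme, with $U_1^n=\vartheta u^n+(1-\vartheta)u^{n-1}$.

Our starting point is the work of Emmrich [4]. For monotone $A(t)$ and $\vartheta\in[1/2,1]$, its main result [4, Thm. 4.2] gives weak* convergence of the $\vartheta$-scheme in $L^\infty(0,T;H)$ and weak convergence of the stage values in $L^p(0,T;V)$. Strongly continuous perturbations are admitted there if $V$ is compactly embedded in $H$, $\vartheta>1/2$, and the step size ratios are restricted.

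Kalita [13] extended the analysis for $\vartheta\in[1/2,1]$ to pseudomonotone operators and inclusions, and removed that restriction for perturbed equations. He assumes a compact embedding and, for the multivalued term, quasi-uniform grids. Under further conditions on the grids and the operator, he obtains strong convergence in $H$ at every time.

For methods with several stages, Emmrich and Thalhammer [5] proved convergence of stiffly accurate methods satisfying a criterion that implies algebraic stability. This covers Radau IIA and Lobatto IIIC, but not the Gauss methods. Energy estimates for diagonally implicit methods are derived by Salgado and Tomas [19]. Recently, Ramirez and Salgado [18] used them to prove convergence of algebraically stable diagonally implicit methods with two or three stages for linear problems. For dissipative equations in a Hilbert space, see Hansen [8] and Hansen and Ostermann [9].

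Algebraic stability was introduced in [1, 2]. For irreducible methods, it is equivalent to B-stability [12] and characterises stable error propagation [16]. Error bounds uniform over a class of stiff problems are characterised in [11]. These results do not decide whether a method converges for each fixed problem (1.1).

In this paper, we prove the following for coercive operators that satisfy a growth condition and a continuity condition in time (see Section 2).

- If $A(t)$ is monotone, every algebraically stable method with positive weights converges. The nodal values and all stage values converge strongly in $H$, uniformly in time (Theorem 4.1). Stiff accuracy and invertibility of $\mathbf a$ are not required.
- If $A(t)+\kappa I$ is merely pseudomonotone, the same holds along subsequences for algebraically stable methods that are also diagonally stable. Diagonal stability can be dropped if $A(t)$ itself is pseudomonotone and its growth constant does not depend on the $H$-norm.
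- The stability conditions are exact (Theorem 5.1). An irreducible method with distinct nodes converges on all monotone problems if and only if it is algebraically stable. For irreducible methods with nonzero weights and possibly repeated nodes, the exact condition is strictly weaker. On a natural class of pseudomonotone problems, it is algebraic stability for all irreducible methods.

In particular, the $\vartheta$-scheme with $\vartheta\in[1/2,1]$ converges strongly when applied directly to an operator that is monotone up to a shift, without any compactness. This case is left unresolved in [4, Remark 4.3]. We do not treat the multivalued terms and the merely measurable time dependence allowed in [13], and we prove no rates.

The convergence proof rests on inequality (4.2) below, which bounds the stage values by the nodal values up to a summable remainder and so replaces compactness. We combine it with the pointwise pseudomonotonicity argument of Landes and Mustonen [17] and Hirano [10], see also [14]. Obtaining uniform convergence from an energy inequality follows an idea used by Droniou and Eymard [3]. The multipliers in our stability condition are of the type introduced in control theory by Zames and Falb [21]. The converse uses a construction of Hundsdorfer and Spijker [12] and a duality argument familiar from worst-case analysis in optimisation [20].

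Section 2 fixes the setting. Section 3 contains the a priori estimates and the solvability of (1.2). Convergence is proved in Section 4 and the converse in Section 5. Section 6 deals with strongly continuous perturbations.

## 2. Notation and time continuous problem

Let $(V,\|\cdot\|)$ be a real, reflexive, separable Banach space, densely and continuously embedded in the Hilbert space $(H,(\cdot,\cdot),|\cdot|)$. The norm of $V^*$ is $\|\cdot\|_*$ and the dual pairing is $\langle\cdot,\cdot\rangle$. For $p\in(1,\infty)$ and $p^*=p/(p-1)$, we set

$$\mathcal X:=L^p(0,T;V)\cap L^2(0,T;H),\qquad \mathcal X^*=L^{p^*}(0,T;V^*)+L^2(0,T;H),$$

and $\mathcal W:=\{v\in\mathcal X:v'\in\mathcal X^*\}$. Every $v\in\mathcal W$ belongs to $\mathcal C([0,T];H)$, and $|v|^2$ is absolutely continuous with derivative $2\langle v',v\rangle$ (see [6, Ch. IV]).

We always assume $u_0\in H$ and $f=f_1+f_2$ with $f_1\in L^{p^*}(0,T;V^*)$, $f_2\in L^2(0,T;H)$. A solution to (1.1) is sought in $\mathcal W$.

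Both sets of assumptions below involve constants $\mu>0$, $\kappa,\lambda\ge0$ and a nondecreasing function $\alpha$ such that, for all $t\in[0,T]$ and $v\in V$,

$$\langle A(t)v,v\rangle+\kappa|v|^2+\lambda\ge\mu\|v\|^p,\qquad \|A(t)v\|_*\le\alpha(|v|)\,(1+\|v\|^{p-1}). \tag{2.1}$$

We write $A_\kappa(t):=A(t)+\kappa I$. The first assumption is that of [4].

**Assumption A.** *Condition (2.1) holds, and every $A_\kappa(t)$ is hemicontinuous and monotone. For each $v\in V$, the map $t\mapsto A(t)v\in V^*$ is continuous at almost all $t$.*

**Assumption P.** *Condition (2.1) holds. For almost all $t$, the relations $r_k\to t$, $v_k\rightharpoonup v$ in $V$ and $\limsup_k\langle A_\kappa(r_k)v_k,v_k-v\rangle\le0$ imply*

$$\liminf_k\langle A_\kappa(r_k)v_k,v_k-w\rangle\ge\langle A_\kappa(t)v,v-w\rangle\qquad\text{for all }w\in V. \tag{2.2}$$

*For the constant sequence $r_k=t$, this holds for every $t$, that is, every $A_\kappa(t)$ is pseudomonotone.*

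We use the following facts from [22, Ch. 26, 27]. Monotone hemicontinuous operators are demicontinuous and pseudomonotone. Strongly continuous operators, and sums of bounded pseudomonotone operators, are pseudomonotone. By Brézis' theorem, a bounded, coercive, pseudomonotone operator from a reflexive separable Banach space into its dual is surjective.

**Lemma 2.1.** *Assumption A implies Assumption P, and (1.1) then has at most one solution.*

*Proof.* Let $Q\subset V$ be countable and dense. For almost all $t$, the maps $A(\cdot)z$ with $z\in Q$ are all continuous at $t$. Fix such a $t$, and let $r_k,v_k$ be as in Assumption P. By monotonicity,

$$\liminf_k\langle A_\kappa(r_k)v_k,v_k-z\rangle\ge\langle A_\kappa(t)z,v-z\rangle\qquad(z\in Q).$$

Both sides are continuous in $z$, since $A_\kappa(r_k)v_k$ is bounded and $A_\kappa(t)$ is demicontinuous. Hence the inequality holds for all $z\in V$.

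Take $z=(1-\varepsilon)v+\varepsilon w$ with $0<\varepsilon<1$. Since $v_k-z=(1-\varepsilon)(v_k-v)+\varepsilon(v_k-w)$, we obtain

$$\liminf_k\langle A_\kappa(r_k)v_k,v_k-w\rangle\ge\langle A_\kappa(t)z,v-w\rangle .$$

Letting $\varepsilon\to0$ gives (2.2). Finally, the difference $e$ of two solutions satisfies $(|e|^2)'\le2\kappa|e|^2$ and $e(0)=0$. $\square$

Assumption P also covers the Navier–Stokes equations in a bounded plane domain. There $p=2$, and the convection term is strongly continuous, vanishes when tested with $v$, and is bounded in $V^*$ by a multiple of $|v|\,\|v\|$.

## 3. Time discrete problem and a priori estimates

Let $\mathbf 1=(1,\dots,1)^\top$ and $\mathsf B=\operatorname{diag}(b)$. A *multiplier* is a symmetric matrix $\mathsf L$ of the form

$$x^\top\mathsf Ly=\sum_{i<j}\ell_{ij}(x_i-x_j)(y_i-y_j),\qquad \ell_{ij}\ge0,\qquad \ell_{ij}=0\ \text{ if }c_i\ne c_j .$$

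We set

$$\mathsf M(\mathsf L):=(\mathsf B+\mathsf L)\mathbf a+\mathbf a^\top(\mathsf B+\mathsf L)-bb^\top .$$

The method is called

- *algebraically stable* if all $b_i\ge0$ and $\mathsf M(0)$ is positive semidefinite;
- *multiplier stable* if all $b_i\ge0$ and $\mathsf M(\mathsf L)$ is positive semidefinite for some multiplier $\mathsf L$;
- *diagonally stable* if $\Delta\mathbf a+\mathbf a^\top\Delta$ is positive definite for some $\Delta=\operatorname{diag}(\delta_i)$ with all $\delta_i>0$.

The first two notions coincide if the nodes $c_i$ are distinct. The $\vartheta$-scheme with $\vartheta\ge1/2$ and the Gauss, Radau IA ($s\ge2$) and Radau IIA methods have positive weights and are algebraically and diagonally stable. The Lobatto IIIC methods have positive weights and are algebraically stable (see [7, Sect. IV.12, IV.14]).

In this section and the next, **all $b_i$ are positive** and one of the following hypotheses holds.

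**(H1)** Assumption P holds, and the method is algebraically stable and diagonally stable.

**(H2)** Assumption P holds, every $A(t)$ is pseudomonotone, and the method is algebraically stable. Moreover, there is $\alpha_0$ such that for all $t,v,w$

$$|\langle A(t)v,w\rangle|\le\alpha_0\big((1+\|v\|^{p-1})\|w\|+|v||w|\big). \tag{3.1}$$

**(H3)** Assumption A holds with $\kappa=0$, and the method is multiplier stable.

Under Assumption P, the conditions on $A$ in (H2) are met if $\alpha$ is bounded and $V$ is compactly embedded in $H$, because $\kappa I:V\to V^*$ is then strongly continuous.

Matrices act on $s$-tuples of vectors in the obvious way. The Moore–Penrose inverse of $\mathbf a$ is $\mathbf a^+$, and $C$ denotes constants independent of the grid.

**Lemma 3.1.** *Let $\mathsf M(\mathsf L)$ be positive semidefinite and $\mathsf D=(d_{ij}):=\mathsf B+\mathsf L$. Then $\mathsf D\ker\mathbf a=(\operatorname{ran}\mathbf a)^\perp$ and $\mathbf 1\in\operatorname{ran}\mathbf a$. If $y\in H$, $U\in V^s$, $K\in(V^*)^s$ and $\tau>0$ satisfy $U=\mathbf 1y+\tau\mathbf aK$, then $z:=y+\tau b^\top K$ lies in $H$ and*

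$$|z|^2-|y|^2\le2\tau\sum_{i,j}d_{ij}\langle K_i,U_j\rangle .$$

*Proof.* For $x\in\ker\mathbf a$ we have $0\le x^\top\mathsf M(\mathsf L)x=-(b^\top x)^2$. Hence $b^\top x=0$ and $\mathsf M(\mathsf L)x=0$, which gives $\mathbf a^\top\mathsf Dx=0$. As $\mathsf D$ is positive definite, comparing dimensions yields $\mathsf D\ker\mathbf a=(\operatorname{ran}\mathbf a)^\perp$. Since $\mathbf 1^\top\mathsf Dx=b^\top x=0$ on $\ker\mathbf a$, it follows that $\mathbf 1\in\operatorname{ran}\mathbf a$.

Consequently, $U\in\operatorname{ran}\mathbf a\otimes V$. Adding an element of $\ker\mathbf a\otimes V^*$ to $K$ therefore changes neither $\mathbf aK$, nor $z$, nor the sum in the assertion. So we may replace $K$ by $\mathbf a^+\mathbf aK=\tau^{-1}\mathbf a^+(U-\mathbf 1y)\in H^s$. Then $z\in H$, and expanding with $\mathsf D\mathbf 1=b$ gives

$$|z|^2-|y|^2=2\tau\sum_{i,j}d_{ij}(K_i,U_j)-\tau^2\sum_{i,j}\mathsf M(\mathsf L)_{ij}(K_i,K_j).$$

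The last sum is nonnegative. $\square$

Under (H1) and (H2) we take $\mathsf L=0$. Under (H3), monotonicity gives $\langle K_i^n-K_j^n,U_i^n-U_j^n\rangle\le0$ whenever $c_i=c_j$. In all three cases, every solution to (1.2) thus satisfies

$$|u^n|^2-|u^{n-1}|^2\le2\tau_n\sum_ib_i\langle K_i^n,U_i^n\rangle . \tag{3.2}$$

**Lemma 3.2.** *There is $\tau_0>0$ such that, if $\tau_{\max}\le\tau_0$, every solution to (1.2) satisfies*

$$\max_n|u^n|+\max_{n,i}|U_i^n|+\sum_{n,i}\tau_n\Big(\|U_i^n\|^p+\|A(t_{n,i})U_i^n\|_*^{p^*}\Big)\le C,$$

*where $C$ depends on $u^0$ only through an upper bound for $|u^0|$.*

*Proof.* Put

$$\varphi_n:=\tau_n+\int_{t_{n-1}}^{t_n}\|f_1\|_*^{p^*}dt,\qquad \sigma_n:=\tau_n+\int_{t_{n-1}}^{t_n}|f_2|\,dt .$$

Then $\sum_n(\varphi_n+\sigma_n)\le C$, and $\max_n\sigma_n\to0$ as $\tau_{\max}\to0$. Further, let $R_n:=\max_i|U_i^n|$ and

$$Z_n:=\tau_n\sum_i\Big(\langle A(t_{n,i})U_i^n,U_i^n\rangle+\kappa|U_i^n|^2+\lambda\Big).$$

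The $i$-th bracket is at least $\mu\|U_i^n\|^p$. We claim that, for small $\tau_{\max}$,

$$R_n\le C(1+|u^{n-1}|+Z_n),\qquad \kappa R_n^2\le C(1+|u^{n-1}|^2+Z_n). \tag{3.3}$$

*Case (H1).* The matrix $\mathbf a$ is invertible, and $\mathsf G:=\Delta\mathbf a^{-1}$ has a positive definite symmetric part. We test $\mathsf G(U^n-\mathbf 1u^{n-1})=\tau_n\Delta K^n$ with $U^n$. Coercivity and Young's inequality give

$$R_n^2\le C\big(|u^{n-1}|R_n+\varphi_n+\sigma_nR_n+\tau_nR_n^2\big).$$

For small $\tau_n$, this yields $R_n^2\le C(1+|u^{n-1}|^2)$.

*Case (H2).* Choose $i$ with $|U_i^n|=R_n$, and test the $i$-th stage equation with $U_i^n$. By (3.1) and Young's inequality,

$$R_n^2\le|u^{n-1}|R_n+C\big(\varphi_n+Z_n+\sigma_nR_n+\tau_nR_n^2\big).$$

For small $\tau_n$, this yields $R_n^2\le C(1+|u^{n-1}|^2+Z_n)$.

*Case (H3).* Here $\kappa=0$, and we may assume $R_n=|U_i^n|\ge1$. Let $w=\pm U_i^n/R_n$, so that $|w|=1$ and $\|w\|\le\|U_i^n\|$. Monotonicity gives

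$$\langle A(t_{n,j})U_j^n,w\rangle\le\langle A(t_{n,j})U_j^n,U_j^n\rangle+\alpha(1)\big(1+\|U_i^n\|^{p-1}\big)\big(\|U_i^n\|+\|U_j^n\|\big).$$

Using both signs, we get $\tau_n|\langle A(t_{n,j})U_j^n,w\rangle|\le C(\tau_n+Z_n)$. Testing the $i$-th stage equation with $U_i^n/R_n$ now yields $R_n\le|u^{n-1}|+C(\varphi_n+\sigma_n+Z_n)$.

This proves (3.3) in all cases. With $\beta:=\min_ib_i$, inequality (3.2) and Young's inequality imply

$$|u^n|^2+\beta Z_n\le|u^{n-1}|^2+C\varphi_n+2\sigma_nR_n+2\kappa\tau_nR_n^2 .$$

By (3.3), the last two terms are at most $C\sigma_n(1+|u^{n-1}|^2+Z_n)$. For small $\tau_{\max}$ we obtain

$$|u^n|^2+\tfrac\beta2Z_n\le(1+C\sigma_n)|u^{n-1}|^2+C(\varphi_n+\sigma_n). \tag{3.4}$$

Iterating (3.4) bounds $\max_n|u^n|$ and $\sum_nZ_n$. Then (3.3) bounds $R_n$, and (2.1) gives the remaining estimate. $\square$

**Theorem 3.3.** *Assume (H1), (H2), or (H3). In case (H3), let the method also be algebraically stable or diagonally stable. If $\tau_{\max}$ is sufficiently small, then (1.2) has a solution for every $u^0\in H$. It is unique if Assumption A holds and the method is diagonally stable.*

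*Proof.* It suffices to solve one step. By the facts quoted in Section 2, an operator acting componentwise by bounded pseudomonotone operators is pseudomonotone on $V^s$ and on every closed subspace of $V^s$.

Let first the method be diagonally stable. With $\mathsf G=\Delta\mathbf a^{-1}$, the stage equations read

$$(\tau_n^{-1}\mathsf G-\kappa\Delta)U+\big(\delta_iA_\kappa(t_{n,i})U_i\big)_{i}=\tau_n^{-1}\mathsf G\mathbf 1u^{n-1}+\Delta\mathbf 1f^n .$$

For small $\tau_n$, the first term on the left is linear, continuous and strictly monotone. The second is bounded, coercive and pseudomonotone. Brézis' theorem gives a solution, which is unique under Assumption A. Since $\mathbf a$ is invertible, $K^n\in H^s$ and hence $u^n\in H$.

Let now the method be algebraically stable, with (H2) or (H3). Denote by $P_R$ the projection onto the closed ball of radius $R$ about $0$ in $H$, and set

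$$\tilde A(t):=A(t)+\kappa(I-P_R).$$

As $I-P_R$ is monotone and Lipschitz continuous, $\tilde A(t)$ is bounded and pseudomonotone. It is coercive because

$$\langle\tilde A(t)v,v\rangle\ge\mu\|v\|^p-\lambda-\kappa R|v| .$$

For $x=\mathbf a^+y$ with $y\in\operatorname{ran}\mathbf a$, we have

$$2y^\top\mathsf B\mathbf a^+y=x^\top\mathsf M(0)x+(b^\top x)^2\ge0 .$$

Hence Brézis' theorem applies on $\mathcal V:=\operatorname{ran}\mathbf a\otimes V$. It provides $U\in\mathcal V$ such that, with $\tilde K_i:=f^n-\tilde A(t_{n,i})U_i$ and $E:=\tau_n^{-1}\mathbf a^+(U-\mathbf 1u^{n-1})-\tilde K$,

$$\sum_ib_i\langle E_i,W_i\rangle=0\qquad\text{for all }W\in\mathcal V .$$

By Lemma 3.1, this means $E\in\ker\mathbf a\otimes V^*$. Applying $\mathbf a$ and using $\mathbf 1\in\operatorname{ran}\mathbf a$, we find $U=\mathbf 1u^{n-1}+\tau_n\mathbf a\tilde K$. The corresponding $u^n$ lies in $H$ by Lemma 3.1.

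If $\kappa=0$, we are done. Otherwise (H2) holds. The operator $\tilde A$ satisfies the coercivity condition in (2.1) with unchanged constants, and (3.1) with $\alpha_0+\kappa$ in place of $\alpha_0$. These are the only properties of the operator used for (3.3) and (3.4) in this case. Thus $\max_i|U_i|$ is bounded independently of $R$, under a step size restriction that is also independent of $R$. For large $R$ we have $\tilde A(t_{n,i})U_i=A(t_{n,i})U_i$. $\square$

## 4. Convergence

Consider grids $\mathbb I_k$ and starting values $u_k^0\in H$ such that

$$\tau_{\max}(\mathbb I_k)\to0,\qquad u_k^0\to u_0\ \text{ in }H\qquad(k\to\infty). \tag{4.1}$$

Given a solution to (1.2) on $\mathbb I_k$, let $v_k$ be the piecewise linear interpolant of the points $(t_n,u^n)$. Let $U_{i,k}$, $t_{i,k}$, $K_{i,k}$ and $f_k$ take the values $U_i^n$, $t_{n,i}$, $K_i^n$ and $f^n$ on $(t_{n-1},t_n]$, and extend them continuously to $t=0$. We write $g_{i,k}(t):=A(t_{i,k}(t))U_{i,k}(t)$ and suppress the index $k$ in $t_n$, $u^n$, $U_i^n$. As is well known, $f_k\to f$ in $\mathcal X^*$.

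The following theorem is our main result.

**Theorem 4.1.** *Let all $b_i$ be positive, and assume (4.1) and one of (H1), (H2), (H3). Then every sequence of solutions to (1.2) has a subsequence for which there is a solution $u\in\mathcal W$ to (1.1) such that, for $i=1,\dots,s$,*

$$\sup_{t\in[0,T]}\Big(|v_k(t)-u(t)|+|U_{i,k}(t)-u(t)|\Big)\to0,$$

$$U_{i,k}\rightharpoonup u\ \text{ in }L^p(0,T;V),\qquad g_{i,k}\rightharpoonup Au\ \text{ in }L^{p^*}(0,T;V^*),\qquad v_k'\rightharpoonup u'\ \text{ in }\mathcal X^* .$$

*If, for almost all $t$, the premises of (2.2) imply strong convergence in $V$, then also $U_{i,k}\to u$ in $L^p(0,T;V)$. If the solution to (1.1) is unique, as it is under Assumption A, then the whole sequence converges.*

*Proof.* We may assume that Lemma 3.2 applies for all $k$.

*Step 1: the weak limit.* The functions $K_{i,k}=f_k-g_{i,k}$ are bounded in $\mathcal X^*$, and hence in $L^q(0,T;V^*)$ with $q=\min(2,p^*)>1$. Since $v_k'=\sum_ib_iK_{i,k}$, the functions $v_k$ are equicontinuous with values in $V^*$. Moreover, (1.2) gives

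$$\sup_t\|U_{i,k}(t)-v_k(t)\|_*\le C\max_{n,j}\tau_n\|K_j^n\|_*\le C\tau_{\max}^{1-1/q}.$$

We pass to a subsequence such that $\sum_ib_ig_{i,k}\rightharpoonup\chi$ in $L^{p^*}(0,T;V^*)$, and define

$$u(t):=u_0+\int_0^t(f-\chi)\,dr .$$

Then $v_k'\rightharpoonup u'$ in $\mathcal X^*$, and $v_k(t)\rightharpoonup u(t)$ in $V^*$ for every $t$. Since $v_k$ and $U_{i,k}$ are uniformly bounded in $H$ and $V$ is dense in $H$, it follows that

$$v_k(r_k)\rightharpoonup u(t),\qquad U_{i,k}(r_k)\rightharpoonup u(t)\quad\text{ in }H\qquad\text{whenever }r_k\to t .$$

As $U_{i,k}$ is bounded in $\mathcal X$, we also get $U_{i,k}\rightharpoonup u$ in $\mathcal X$. Thus $u\in\mathcal W$, $u(0)=u_0$, and $u'+\chi=f$.

*Step 2: comparison of stage values and nodal values.* We have

$$|U_i^n|^2-|u^{n-1}|^2\le2(U_i^n-u^{n-1},U_i^n)=2\tau_n\sum_ja_{ij}\langle K_j^n,U_i^n\rangle .$$

The stage values are bounded in $H$. Hence (2.1) and Young's inequality give

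$$|U_i^n|^2\le|u^{n-1}|^2+\varepsilon_n,\qquad \varepsilon_n:=C\Big(\varphi_n+\sigma_n+\tau_n\sum_j\|U_j^n\|^p\Big), \tag{4.2}$$

where $\sum_n\varepsilon_n\le C$ by Lemma 3.2.

*Step 3: a weighted energy inequality.* Let $\omega(t):=e^{-2\kappa t}$. Since $\omega(t_{n-1})\ge(1+2\kappa\tau_n)\omega(t_n)$, inequalities (3.2) and (4.2) yield

$$\omega(t_n)|u^n|^2-\omega(t_{n-1})|u^{n-1}|^2\le2\tau_n\omega(t_n)\sum_ib_i\langle f^n-A_\kappa(t_{n,i})U_i^n,U_i^n\rangle+2\kappa\tau_n\varepsilon_n .$$

We sum over $n\le m$ and replace $\omega(t_n)$ by $\omega(t)$ on $(t_{n-1},t_n]$. The integrands below are bounded in $L^1(0,T)$, so this costs $C\tau_{\max}$. With $G_{i,k}:=g_{i,k}+\kappa U_{i,k}$, we obtain

$$\omega(t_m)|u^m|^2+2\sum_ib_i\int_0^{t_m}\omega\langle G_{i,k},U_{i,k}\rangle dt\le|u_k^0|^2+2\sum_ib_i\int_0^{t_m}\omega\langle f_k,U_{i,k}\rangle dt+C\tau_{\max}.$$

Let $m=m_k$ be such that $t_{m_k}\to\bar t$, possibly along a further subsequence. The right-hand side then converges to

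$$|u_0|^2+2\int_0^{\bar t}\omega\langle f,u\rangle dt=\omega(\bar t)|u(\bar t)|^2+2\int_0^{\bar t}\omega\langle\chi+\kappa u,u\rangle dt .$$

The last integral is the limit of $\sum_ib_i\int_0^{t_{m_k}}\omega\langle G_{i,k},u\rangle dt$. Also, $u^{m_k}\rightharpoonup u(\bar t)$ in $H$. Setting

$$h_{i,k}:=\langle G_{i,k},U_{i,k}-u\rangle,$$

we arrive at

$$\limsup_k\Big(\omega(\bar t)\,|u^{m_k}-u(\bar t)|^2+2\sum_ib_i\int_0^{t_{m_k}}\omega\,h_{i,k}\,dt\Big)\le0 . \tag{4.3}$$

*Step 4: $h_{i,k}\to0$ in $L^1(0,T)$.* By (2.1), the bounds in $H$, and Young's inequality,

$$h_{i,k}(t)\ge\tfrac\mu2\|U_{i,k}(t)\|^p-C\big(1+\|u(t)\|^p\big). \tag{4.4}$$

Let $t$ be such that $u(t)\in V$ and the implication in Assumption P holds at $t$. Almost all $t$ have this property.

Suppose that $\limsup h_{i,k}(t)\le0$ along some subsequence. By (4.4), $U_{i,k}(t)$ is then bounded in $V$, so it converges weakly in $V$ to $u(t)$. Since $t_{i,k}(t)\to t$, we obtain from (2.2), along that subsequence,

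$$\liminf\langle G_{i,k}(t),U_{i,k}(t)-w\rangle\ge\langle A_\kappa(t)u(t),u(t)-w\rangle\qquad(w\in V). \tag{4.5}$$

The choice $w=u(t)$ shows that no subsequence of $h_{i,k}(t)$ has a negative limit.

Therefore the negative part of $h_{i,k}$ tends to zero almost everywhere. By (4.4) and dominated convergence, it tends to zero in $L^1(0,T)$. Now (4.3) with $t_{m_k}=T$ and the positivity of the $b_i$ show that the positive part also tends to zero in $L^1(0,T)$.

*Step 5: identification of the limit.* Every subsequence has a further subsequence along which $h_{i,k}\to0$ almost everywhere. For almost all $t$, (4.5) then becomes

$$\liminf\langle G_{i,k}(t),u(t)-w\rangle\ge\langle A_\kappa(t)u(t),u(t)-w\rangle\qquad(w\in V).$$

Thus $G_{i,k}(t)\rightharpoonup A_\kappa(t)u(t)$, and so $g_{i,k}(t)\rightharpoonup A(t)u(t)$ in $V^*$. In particular, $Au$ is measurable, and it belongs to $L^{p^*}(0,T;V^*)$ by (2.1).

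For $w\in L^p(0,T;V)$, the functions $\langle g_{i,k},w\rangle$ are uniformly integrable by Hölder's inequality. Vitali's theorem gives $g_{i,k}\rightharpoonup Au$ in $L^{p^*}(0,T;V^*)$. Hence $\chi=Au$, and $u$ solves (1.1).

*Step 6: strong convergence.* By Step 4 and (4.3), $u^{m_k}\to u(\bar t)$ in $H$ whenever $t_{m_k}\to\bar t$. Since $[0,T]$ is compact and $u$ is uniformly continuous, we conclude that $\max_n|u^n-u(t_n)|\to0$. Hence $v_k\to u$ in $\mathcal C([0,T];H)$.

By Step 4 and (4.4), the functions $\|U_{i,k}\|^p$ are uniformly integrable. Therefore $\max_n\varepsilon_n\to0$. If $r_k\to t$, then (4.2) gives $\limsup_k|U_{i,k}(r_k)|\le|u(t)|$. Together with the weak convergence from Step 1, this shows $U_{i,k}(r_k)\to u(t)$ in $H$. So $U_{i,k}\to u$ uniformly.

Under the additional assumption in the theorem, $U_{i,k}(t)\to u(t)$ in $V$ almost everywhere along the subsequences of Step 5. Uniform integrability then gives convergence in $L^p(0,T;V)$.

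Finally, the whole argument applies to every subsequence of the original sequence. This proves the last assertion. $\square$

The $\vartheta$-scheme with $\vartheta\in[1/2,1]$ satisfies (H1). We thus obtain the following strengthening of [4, Thm. 4.2].

**Corollary 4.2.** *Let Assumption A hold with any $\kappa\ge0$, let $\vartheta\in[1/2,1]$, and assume (4.1). For large $k$, the $\vartheta$-scheme is uniquely solvable. Its piecewise constant and piecewise linear prolongations converge to the solution of (1.1) strongly in $H$, uniformly on $[0,T]$.*

## 5. Necessity of the stability conditions

We recall the standard notions of reducibility [7, Sect. IV.12].

- A method is *DJ-reducible* if there is a nonempty set $S$ of indices such that $b_j=0$ for $j\in S$ and $a_{ij}=0$ for $i\notin S$, $j\in S$.
- It is *S-reducible* if $\{1,\dots,s\}$ has a partition into fewer than $s$ blocks such that $\sum_{l\in S}a_{il}=\sum_{l\in S}a_{jl}$ for every block $S$ and all $i,j$ lying in a common block.

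It is *irreducible* if it is neither.

Let $\mathfrak M$ be the class of problems (1.1) satisfying Assumption A with $\kappa=0$, which is the class of [4, Thm. 4.2]. Let $\mathfrak P$ be the class of problems satisfying Assumption P with bounded $\alpha$ and with $V$ compactly embedded in $H$.

We call a method *convergent* on a class if the following holds for each problem in the class. Under (4.1), every sequence of solutions to (1.2) has a subsequence for which $v_k$ converges in $\mathcal C([0,T];H)$ to a solution of (1.1). Solvability of (1.2) is not part of this definition and is dealt with in Theorem 3.3.

**Theorem 5.1.** *Let the method be irreducible.*

1. *It is convergent on $\mathfrak P$ if and only if it is algebraically stable.*
2. *If its nodes are distinct, it is convergent on $\mathfrak M$ if and only if it is algebraically stable.*
3. *If none of its weights vanishes, it is convergent on $\mathfrak M$ if and only if it is multiplier stable.*

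*If the respective stability condition fails, the class contains a problem with $p=2$, $f=0$, $u_0=0$ and uniformly Lipschitz continuous $A(t)$ for which the following holds. Its only solution is $u=0$. Yet there are grids with $\tau_{\max}(\mathbb I_k)\to0$ and bounded step size ratios, starting values $u_k^0\to0$ in $V$, and solutions to (1.2) with $|v_k(T)|\to\infty$.*

The proof needs two lemmas. We treat two cases together.

- **Case M:** the method is not multiplier stable, and $\mathcal E:=\{(i,j):i<j,\ c_i=c_j\}$.
- **Case P:** the method is not algebraically stable, and $\mathcal E:=\emptyset$.

**Lemma 5.2.** *Let the method be irreducible. In either case, there are $d\in\mathbb N$ and $x,K_1,\dots,K_s\in\mathbb R^d$ with $|x|=1$ such that, with $U_i:=x+\sum_ja_{ij}K_j$,*

$$\Big|x+\sum_jb_jK_j\Big|>1,\qquad (K_i,U_i)<0\ \text{ for all }i,\qquad (K_i-K_j,U_i-U_j)<0\ \text{ for }(i,j)\in\mathcal E .$$

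*Moreover, $U_i\ne U_j$ whenever $i\ne j$ and $c_i=c_j$.*

*Proof.* As in [12], we first find $\xi\in\mathbb R^s$ such that $\eta=\mathbf a\xi$ satisfies

$$(\xi_i-\xi_j)(\eta_i-\eta_j)<0\qquad\text{for all }i\ne j. \tag{5.1}$$

Consider the vectors that satisfy this inequality for all pairs with $\xi_i\ne\xi_j$. The zero vector is one of them. Choose one with the largest number of distinct components, and suppose that this number is less than $s$.

The level sets of $\xi$ form a partition. By irreducibility, there are $i,j$ with $\xi_i=\xi_j$ and a level set $S$ with $\sum_{l\in S}a_{il}\ne\sum_{l\in S}a_{jl}$. Adding a small multiple of the indicator vector of $S$ to $\xi$, we may assume $\eta_i\ne\eta_j$.

Now pass to $\xi-\varepsilon\eta$ with small $\varepsilon>0$. The existing strict inequalities persist. For a pair $(l,m)$ with $\xi_l=\xi_m$, the new components differ exactly when $\eta_l\ne\eta_m$, and the new product is then $-\varepsilon(\eta_l-\eta_m)^2+O(\varepsilon^2)<0$. The new vector has more distinct components, a contradiction. This proves (5.1).

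For $(x,K)\in(\mathbb R^d)^{s+1}$, define

$$q_0:=\Big|x+\sum_jb_jK_j\Big|^2-|x|^2,\qquad q_i:=-(K_i,U_i),\qquad q_{ij}:=-(K_i-K_j,U_i-U_j).$$

Take $d=1$ and $K=\xi-r\mathbf 1$, with $r$ so large that all $K_i<0$. Then take $x>0$ so large that all $U_i>0$. At this point, which we call $z_0$, all $q_i$ with $i\ge1$ are positive. So are all $q_{ij}$ with $i<j$ and $c_i=c_j$, because $\mathbf a\mathbf 1=c$.

As $d$ and $(x,K)$ vary, the vectors $(q_0,(q_i)_{i\ge1},(q_{ij})_{(i,j)\in\mathcal E})$ form a convex cone, since they add under orthogonal direct sums. Suppose that this cone misses the open positive orthant. By separation, there are $\nu_0,\nu_i,\ell_{ij}\ge0$, not all zero, such that

$$\nu_0q_0+\sum_{i\ge1}\nu_iq_i+\sum_{(i,j)\in\mathcal E}\ell_{ij}q_{ij}\le0\qquad\text{for all }(x,K).$$

Evaluation at $z_0$ shows $\nu_0>0$, so we may take $\nu_0=1/2$. Let $\nu=(\nu_1,\dots,\nu_s)^\top$, and let $\mathsf L$ be the multiplier formed with the $\ell_{ij}$. For $d=1$, the inequality reads

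$$x\,(b-\nu)^\top K+\tfrac12(b^\top K)^2-K^\top(\operatorname{diag}(\nu)+\mathsf L)\,\mathbf aK\le0 .$$

As $x$ is arbitrary, $b=\nu\ge0$. It follows that $\mathsf M(\mathsf L)$ is positive semidefinite, contrary to the definition of the case.

Hence the cone meets the open positive orthant at some $(x,K)$. Take the direct sum of this point with a small positive multiple of $z_0$. The strict inequalities persist, $x$ becomes nonzero, and $U_i\ne U_j$ for $i\neq j$ with $c_i=c_j$. Rescaling completes the proof. $\square$

**Lemma 5.3.** *With $x$ from Lemma 5.2, there are $\mu,\delta,\Lambda>0$, $\rho>1$ and maps $F_1,\dots,F_s:\mathbb R^d\to\mathbb R^d$, with $F_i=F_j$ whenever $c_i=c_j$, that have the following properties.*

(a) *Each $F_i$ is $\Lambda$-Lipschitz, $F_i(0)=0$, and $(F_i(v),v)\ge\mu|v|^2$. In Case M, $F_i-\mu\,\mathrm{id}$ is monotone.*

(b) *If $|y-x|\le\delta$, the system $Y_i=y-\sum_ja_{ij}F_j(Y_j)$ has a solution with $|y-\sum_jb_jF_j(Y_j)|\ge\rho$.*

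*Proof.* Let $w_i:=-K_i-\mu U_i$, and let $\mathcal O_i$ be the closed ball of radius $r$ about $U_i$. For small $\mu>0$ and then small $r>0$, we have:

- the matrix $I+\mu\mathbf a$ is invertible;
- balls belonging to distinct stages with the same node are disjoint;
- $(w_i,v)>0$ for $v\in\mathcal O_i$;
- $(w_i-w_j,v-v')>0$ for $v\in\mathcal O_i$, $v'\in\mathcal O_j$ and $(i,j)\in\mathcal E$.

Fix a node, and let $J$ be the set of stages with this node. We construct a Lipschitz map $m$ with $m(0)=0$ and $(m(v),v)\ge0$ that equals $w_i$ near $U_i$ for each $i\in J$.

In Case P, take $m=\sum_{i\in J}\psi_iw_i$. Here $\psi_i\ge0$ is a Lipschitz function supported in $\mathcal O_i$ and equal to $1$ near $U_i$.

In Case M, first set $m(0)=0$ and $m=w_i$ on $\mathcal O_i$ for $i\in J$. By compactness, there is $\gamma>0$ such that

$$(m(v)-m(v'),v-v')\ge\gamma|m(v)-m(v')|^2$$

on this domain. Thus $\mathrm{id}-2\gamma m$ is nonexpansive there. By Kirszbraun's theorem [15], it has a nonexpansive extension $\Phi:\mathbb R^d\to\mathbb R^d$. Then $m:=(\mathrm{id}-\Phi)/(2\gamma)$ is a monotone Lipschitz extension.

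Put $F_i:=\mu\,\mathrm{id}+m$ for $i\in J$. This gives (a). The linear system $Y=\mathbf 1y-\mathbf a(\mu Y+w)$ has a unique solution, which depends continuously on $y$ and equals $U$ for $y=x$. For $y$ near $x$, it therefore solves the system in (b). The norm in (b) is continuous in $y$ and exceeds $1$ at $y=x$, which proves (b). $\square$

*Proof of Theorem 5.1.* Suppose that an algebraically stable method has $b_j=0$. Then $\mathsf M(0)_{jj}=0$, and hence $b_ia_{ij}=\mathsf M(0)_{ij}=0$ for all $i$. The set of all such $j$ would make the method DJ-reducible. So an irreducible algebraically stable method has positive weights. The three sufficiency statements now follow from Theorem 4.1, with (H2) for $\mathfrak P$ and (H3) for $\mathfrak M$.

For necessity, we use Case P in assertion 1 and Case M in assertions 2 and 3.

*The grids.* By the contraction principle, there is $\varepsilon>0$ with the following property. For any $\Lambda$-Lipschitz maps $\tilde F_j$ vanishing at $0$ and any $z\in\mathbb R^d$, the system $Y_i=z-\varepsilon\sum_ja_{ij}\tilde F_j(Y_j)$ has a solution, and

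$$\Big|\varepsilon\sum_jb_j\tilde F_j(Y_j)\Big|\le\delta|z|. \tag{5.2}$$

Let $h_k:=T/(k(1+\varepsilon))$. The grid $\mathbb I_k$ consists of $k$ pairs of steps, each a short step $\varepsilon h_k$ followed by a long step $h_k$. The short steps ensure that different long steps have no stage time in common.

*A finite-dimensional problem for each $k$.* We construct $F^{(k)}:[0,T]\times\mathbb R^d\to\mathbb R^d$ together with a solution on $\mathbb I_k$ of the scheme for

$$z'+h_k^{-1}F^{(k)}(t,z)=0 .$$

We prescribe $F^{(k)}$ at the stage times of the long steps. Between consecutive such times it is affine in $t$. Before the first and after the last, it is constant in $t$.

Start with $z^0:=x/k$. Suppose that the value $z^{l-1}\ne0$ after $l-1$ pairs of steps is known. Choose a positive multiple $S$ of an orthogonal matrix with $Sx=z^{l-1}$. At the $i$-th stage time of the $l$-th long step, let $F^{(k)}$ be $S\circ F_i\circ S^{-1}$.

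Property (a) of Lemma 5.3 is preserved by such conjugations and by convex combinations. Moreover, $F^{(k)}$ is now determined throughout the $l$-th short step. By (5.2), that step produces a value $y$ with $|S^{-1}y-x|\le\delta$. By Lemma 5.3(b), the long step then has a solution whose result $z^l$ satisfies $|z^l|\ge\rho|z^{l-1}|$. Hence

$$|z^k|\ge\rho^k/k .$$

*A single problem for all $k$.* Let $H=\ell^2(\mathbb N;\mathbb R^d)$, and write $v_{[k]}$ for the $k$-th component of $v$. Define

$$V=\Big\{v:\ \|v\|^2:=\sum_kh_k^{-1}|v_{[k]}|^2<\infty\Big\},\qquad (A(t)v)_{[k]}:=h_k^{-1}F^{(k)}(t,v_{[k]}).$$

The embedding of $V$ in $H$ is compact. The operators $A(t):V\to V^*$ are $\Lambda$-Lipschitz, with $A(t)0=0$ and $\langle A(t)v,v\rangle\ge\mu\|v\|^2$. By dominated convergence, $t\mapsto A(t)v$ is continuous. In Case M, $A(t)$ is strongly monotone, so the problem belongs to $\mathfrak M$.

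In Case P, let $r_l\to t$ and $v^l\rightharpoonup v$ in $V$. Each component converges, so $A(r_l)v^l\rightharpoonup A(t)v$ in $V^*$. The series defining $\langle A(r_l)v^l,v^l\rangle$ has nonnegative terms, and Fatou's lemma gives

$$\liminf_l\langle A(r_l)v^l,v^l\rangle\ge\langle A(t)v,v\rangle .$$

Thus (2.2) holds with $\kappa=0$, and the problem belongs to $\mathfrak P$.

For $f=0$ and $u_0=0$, any solution satisfies $(|u|^2)'\le0$, so $u=0$. On $\mathbb I_k$, place the discrete solution constructed above in the $k$-th component and zero in all others. This solves (1.2), and

$$\|u_k^0\|^2=\frac{1+\varepsilon}{Tk}\to0,\qquad |v_k(T)|\ge\frac{\rho^k}{k}\to\infty .\qquad\square$$

**Example 5.4.** Consider

$$\mathbf a=\frac1{10}\begin{pmatrix}7&0&0\\3&7&0\\3&2&2\end{pmatrix},\qquad b=\frac1{10}\begin{pmatrix}3\\2\\5\end{pmatrix},\qquad c=\frac1{10}\begin{pmatrix}7\\10\\7\end{pmatrix}.$$

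The only candidate for an S-reducing partition is $\{1,3\},\{2\}$, and it fails because $a_{12}\ne a_{32}$. So the method is irreducible. Being lower triangular with positive diagonal, it is diagonally stable (take $\delta_i=\varepsilon^i$ with small $\varepsilon$).

Since $100\,\mathsf M(0)=\operatorname{diag}(33,24,-5)$, the method is not algebraically stable, and by [12] it is not B-stable. With $\ell_{13}=3/10$, however,

$$100\,\mathsf M(\mathsf L)=\begin{pmatrix}57&-6&-18\\-6&24&6\\-18&6&7\end{pmatrix}$$

has the leading principal minors $57$, $1332$ and $792$. The method is therefore multiplier stable. It is uniquely solvable for small steps and converges for every problem in $\mathfrak M$, but it is not convergent on $\mathfrak P$.

In particular, contractivity of the numerical flow is not necessary for convergence on all monotone problems. Theorem 5.1 leaves undecided, on $\mathfrak M$, those irreducible multiplier stable methods that have both a repeated node and a vanishing weight.

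## 6. Strongly continuous perturbation

We finally consider $u'+Au+Bu=f$ with $u(0)=u_0$. The following condition is implied by Assumption B of [4].

**Assumption B.** *For each $v\in V$, the map $t\mapsto B(t)v\in V^*$ is continuous at almost all $t$. There are $\kappa_B,\lambda_B\ge0$ and a nondecreasing function $\alpha_B$ such that, for all $t$ and $v$,*

$$\langle B(t)v,v\rangle\ge-\tfrac\mu4\|v\|^p-\kappa_B|v|^2-\lambda_B,\qquad \|B(t)v\|_*\le\alpha_B(|v|)(1+\|v\|^{p-1}).$$

*There is $\gamma>0$ such that $\|B(t)v-B(t)w\|_*\le C|v-w|^\gamma$ on each bounded subset of $V$, with $C$ independent of $t$.*

**Theorem 6.1.** *Let Assumptions A and B hold, and let $V$ be compactly embedded in $H$. Let the method be algebraically stable with positive weights. Suppose that the method is diagonally stable, or that $\alpha$ and $\alpha_B$ are bounded. Then the existence assertion of Theorem 3.3 and, under (4.1), the subsequential convergence in Theorem 4.1 hold with $A+B$ in place of $A$.*

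*Proof.* The operator $A+B$ satisfies (2.1) with $3\mu/4$, $\kappa+\kappa_B$, $\lambda+\lambda_B$ and $\alpha+\alpha_B$.

Let $Q\subset V$ be countable and dense, and let $t$ be a point of continuity of all $B(\cdot)z$ with $z\in Q$. If $r_k\to t$ and $v_k\rightharpoonup v$ in $V$, then $v_k\to v$ in $H$. For $z\in Q$ with $\|z-v\|\le1$,

$$\|B(r_k)v_k-B(t)v\|_*\le C|v_k-z|^\gamma+\|B(r_k)z-B(t)z\|_*+C|z-v|^\gamma .$$

Letting $k\to\infty$ and then $z\to v$, we find $B(r_k)v_k\to B(t)v$ in $V^*$. For $r_k=t$, this holds at every $t$.

Adding $B$ therefore affects neither the premises nor the validity of (2.2). By Lemma 2.1, applied with $\kappa+\kappa_B$, the operator $A+B$ satisfies Assumption P. Thus (H1) or (H2) holds. $\square$

Theorem 6.1 includes the Crank–Nicolson scheme and all Gauss methods on arbitrary grids. It does not assert weak convergence of the linear interpolants in $L^p(0,T;V)$. For the $\vartheta$-scheme, that is proved in [4, Thm. 6.2] under additional conditions on $\vartheta$, the step size ratios and the starting values.

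## References

1. K. Burrage and J. C. Butcher, Stability criteria for implicit Runge–Kutta methods, *SIAM J. Numer. Anal.* **16** (1979), pp. 46–57.
2. M. Crouzeix, Sur la B-stabilité des méthodes de Runge–Kutta, *Numer. Math.* **32** (1979), pp. 75–82.
3. J. Droniou and R. Eymard, Uniform-in-time convergence of numerical methods for non-linear degenerate parabolic equations, *Numer. Math.* **132** (2016), pp. 721–766.
4. E. Emmrich, Variable time-step $\vartheta$-scheme for nonlinear evolution equations governed by a monotone operator, *Calcolo* **46** (2009), pp. 187–210. Statement numbers refer to the preprint of April 12, 2009.
5. E. Emmrich and M. Thalhammer, Stiffly accurate Runge–Kutta methods for nonlinear evolution problems governed by a monotone operator, *Math. Comp.* **79** (2010), pp. 785–806.
6. H. Gajewski, K. Gröger, and K. Zacharias, *Nichtlineare Operatorgleichungen und Operatordifferentialgleichungen*, Akademie-Verlag, Berlin, 1974.
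7. E. Hairer and G. Wanner, *Solving ordinary differential equations II*, 2nd ed., Springer, Berlin, 1996.
8. E. Hansen, Runge–Kutta time discretizations of nonlinear dissipative evolution equations, *Math. Comp.* **75** (2006), pp. 631–640.
9. E. Hansen and A. Ostermann, Unconditional convergence of DIRK schemes applied to dissipative evolution equations, *Appl. Numer. Math.* **60** (2010), pp. 55–63.
10. N. Hirano, Nonlinear evolution equations with nonmonotonic perturbations, *Nonlinear Anal.* **13** (1989), pp. 599–609.
11. W. H. Hundsdorfer and J. Schneid, An algebraic characterization of B-convergent Runge–Kutta methods, *Numer. Math.* **56** (1990), pp. 695–705.
12. W. H. Hundsdorfer and M. N. Spijker, A note on B-stability of Runge–Kutta methods, *Numer. Math.* **36** (1981), pp. 319–331.
13. P. Kalita, Semidiscrete variable time-step $\theta$-scheme for nonmonotone evolution inclusion, arXiv:1402.3721 (2014).
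14. A. Kaltenbach and M. Růžička, Note on the existence theory for pseudo-monotone evolution problems, arXiv:1905.13591 (2019).
15. M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* **22** (1934), pp. 77–108.
16. J. F. B. M. Kraaijevanger and M. N. Spijker, Algebraic stability and error propagation in Runge–Kutta methods, *Appl. Numer. Math.* **5** (1989), pp. 71–87.
17. R. Landes and V. Mustonen, A strongly nonlinear parabolic initial boundary value problem, *Ark. Mat.* **25** (1987), pp. 29–40.
18. A. E. Ramirez and A. J. Salgado, Bochner stability for B-stable DIRK schemes, arXiv:2608.27210 (2026).
19. A. J. Salgado and I. Tomas, Diagonally implicit Runge–Kutta schemes: discrete energy-balance laws and compactness properties, *J. Numer. Math.* **31** (2023), pp. 313–341.
20. A. B. Taylor, J. M. Hendrickx, and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* **161** (2017), pp. 307–345.
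21. G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* **6** (1968), pp. 89–108.
22. E. Zeidler, *Nonlinear functional analysis and its applications, II/B: Nonlinear monotone operators*, Springer, New York, 1990.
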